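# The Discrete Adjoint by a Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Adjoint Matching (DAM; So et al., 2026) fine-tunes a continuous-time Markov chain using a pathwise quantity called the *discrete adjoint*. Its main theorem states that this quantity is an unbiased estimator of the factor that turns the base rate into the optimal rate. The original proof combines Dynkin's formula under the optimal chain with two differential equations for the value function. We give a complete proof that uses none of these. The optimal law weights each path by $e^{-g(X_1)}$, the adjoint is a deterministic function divided by the same weight, and the weight cancels in Bayes' rule. The proof starts from the optimization problem, allows time-dependent rates, and needs no memoryless condition. It also identifies the appropriate terminal condition when the rate blows up at the final time, as in masked diffusion.

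## 1 Introduction

Fine-tuning a generative process $\mathbf X=(X_t)_{t\in[0,1]}$ on a finite set $\mathcal X$ against a terminal loss $g:\mathcal X\to\mathbb R$ is commonly posed as

$$
\min_u\ \mathbb E_{p^u}[g(X_1)]+D_{\rm KL}\big(p^u\,\|\,p^{\rm base}\big).\tag{1}
$$

Here $p^u$ and $p^{\rm base}$ are path laws of continuous-time Markov chains (CTMCs) with a common initial distribution. Each chain is described by its *rate*

$$
u_t(y,x)=\lim_{s\downarrow t}\frac{p^u_{s|t}(y|x)-\delta_x(y)}{s-t}.\tag{2}
$$

For diffusions, Adjoint Matching (Domingo-Enrich et al., 2025) expresses the optimal control through the conditional mean of a backward ODE solved along the path. So et al. (2026) found a counterpart for CTMCs. Their *discrete adjoint* solves

$$
\tilde a_t(y;\mathbf X)=\tilde a_1(y;\mathbf X)+\int_t^1\sum_z u^{\rm base}_\tau(z,y)\,\tilde a_\tau(z;\mathbf X)\,d\tau,
\qquad
\tilde a_1(y;\mathbf X)=e^{-g(y)+g(X_1)}.\tag{3}
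$$

Their main result (Theorem 2.2 there) says that the optimal rate is the base rate times the conditional mean of $\tilde a_t$ under the optimal law. To prove it, they follow an exponentiated value difference along the optimal chain. However, (3) depends on the path only through the scalar $e^{g(X_1)}$, which suggests a question:

> *Can the theorem be proved without following any quantity along the optimal chain?*

We show that it can. Our contributions are as follows.

- We prove the theorem in full, including the formula for the optimal rate. The tools are Gibbs' inequality, Bayes' rule and one application of the product rule. No lemma of So et al. is assumed.
- We show that (3) can have no solution when the rate blows up at $t=1$. The same proof covers this case once the terminal condition is restricted to states that can be occupied at time $1$.

## 2 Discrete Adjoint by a Change of Measure

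The argument consists of two observations about one random variable, the weight $e^{-g(X_1)}$. This section states them and combines them. Appendix A contains the complete proofs.

### 2.1 Setting

A CTMC here is a Markov process that can be started from any $(t,x)$ and has the following regularity. Its paths are right-continuous, with finitely many jumps and none at time $1$. Its transition probabilities are continuous on $0\le t\le s<1$. Its rate (2) exists for $t<1$ and is bounded on $[0,s]$ for each $s<1$. This class includes the chains with bounded right-continuous rates, as well as masked diffusion models.

Problem (1) does not constrain the rate at a pair $(t,x)$ of probability zero. At such pairs, "optimal" refers, as usual, to the same problem restarted from $x$ at time $t$.

The integral in (3) is read as $\lim_{s\uparrow1}\int_t^s$. For a bounded rate, (3) is a linear ODE with bounded coefficients, so it always has a solution. Section 3 discusses existence for unbounded rates.

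Write $\mathbb E_{t,x}$ and $\mathbb E^\star_{t,x}$ for expectations under the base and optimal chains given $X_t=x$. Set

$$
w:=e^{-g(X_1)},\qquad h_t(x):=\mathbb E_{t,x}[w]=\sum_z p^{\rm base}_{1|t}(z|x)\,e^{-g(z)}.\tag{4}
$$

The value function of So et al. is $V_t(x)=-\log h_t(x)$.

### 2.2 Discrete Adjoint as an Inverse Weight

The first observation is classical: passing to the optimal chain multiplies path probabilities by $w$ and renormalizes them.

**Lemma 2.1 (Optimal chain as a reweighting).** *Problem (1) has a unique optimal law $p^\star$. For every $(t,x)$ and every bounded measurable function $F$ of $(X_s)_{s\ge t}$,*

$$
\mathbb E^\star_{t,x}[F]=\frac{\mathbb E_{t,x}[wF]}{h_t(x)}.\tag{5}
$$

*The rate of $p^\star$ is $u^\star_t(y,x)=u^{\rm base}_t(y,x)\,h_t(y)/h_t(x)$ for $y\ne x$ and $t<1$.*

The second observation is that multiplying by $w$ removes all randomness from the adjoint. So et al. record this closed form after their theorem, as a means of computing the adjoint (Proposition 2.3 there). We prove it first.

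**Lemma 2.2 (Adjoint as an inverse weight).** *On every path, any solution of (3) satisfies*

$$
w\,\tilde a_t(y;\mathbf X)=h_t(y).\tag{6}
$$

If we take $F=\tilde a_t(y;\mathbf X)$ in (5), the numerator is therefore the expectation of a constant. This gives the theorem.

**Theorem 2.3 (Discrete adjoint; So et al., 2026).** *Let $u^\star$ be the optimal rate for (1), and let $\tilde a$ solve (3). Then $\tilde a_t(y;\mathbf X)>0$, and for all $t<1$ and $y\ne x$,*

$$
\boxed{\ \mathbb E^\star_{t,x}\big[\tilde a_t(y;\mathbf X)\big]=e^{-V_t(y)+V_t(x)},
\qquad
u^\star_t(y,x)=u^{\rm base}_t(y,x)\,\mathbb E^\star_{t,x}\big[\tilde a_t(y;\mathbf X)\big].\ }\tag{7}
$$

### 2.3 Comparison with the Original Derivation

The table lists the steps of both proofs, including their supporting lemmas.

| Step | So et al. (2026) | This paper |
|---|---|---|
| Optimal law and transition kernel | Gibbs' inequality and Bayes' rule | The same |
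| Optimal rate | Derivative of the kernel | Off-diagonal limit, using only continuity of $h$ |
| Equation for $\partial_tV$ in terms of $u^{\rm base}$ | Required | Not used |
| Equation for $\partial_tV$ in terms of $u^\star$ | Required | Not used |
| Dynkin's formula for $e^{-V_t(y)+V_t(x)}$ under $p^\star$ | Required | Not used |
| Nested conditional expectations, to pass from Dynkin's formula to (3) | Required | Not used |
| Closed form (6) | Proved separately, by a matrix exponential | Proved first, by the product rule |

Thus the closed form, which DAM needs in any case, replaces four steps of the original proof. The product rule also avoids writing the transition matrix as the exponential of the integrated rate matrix. That expression can fail when rate matrices at different times do not commute.

## 3 Theoretical Analysis of Unbounded Rates

Theorem 2.3 applies to every solution of (3), whether or not the rate is bounded. For masked models, however, a solution need not exist.

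**Example (One masked token).** Let $\mathcal X=\{\mathfrak m,z\}$, where $z$ is absorbing and $\mathfrak m$ jumps to $z$ at rate $\lambda_t=t/(1-t)$. By (3), the difference $d_t=\tilde a_t(\mathfrak m;\mathbf X)-\tilde a_t(z;\mathbf X)$ satisfies $\dot d_t=\lambda_td_t$. Hence $d_t=d_0e^{-t}/(1-t)$, which has a finite limit at $t=1$ only if $d_0=0$. So (3) is solvable only if $g(\mathfrak m)=g(z)$.

The obstruction is the terminal condition at $\mathfrak m$, a state that is never occupied at time $1$. Call a state $y$ *terminal* if $p^{\rm base}_{1|t}(y|x)>0$ for some $t<1$ and some $x$. In a masked model that reveals every token by time $1$, the terminal states are the fully unmasked sequences.

**Proposition 3.1 (Terminal condition for unbounded rates).** *For every base CTMC and every path, the system*

$$
\begin{aligned}
-\tfrac{d}{dt}\tilde a_t(y;\mathbf X)&=\sum_z u^{\rm base}_t(z,y)\,\tilde a_t(z;\mathbf X)&&\text{for all $y$ and almost every $t<1$},\\
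\lim_{t\uparrow1}\tilde a_t(y;\mathbf X)&=e^{-g(y)+g(X_1)}&&\text{for all terminal $y$}
\end{aligned}\tag{8}
$$

*has exactly one bounded, locally absolutely continuous solution on $[0,1)$. This solution is $h_t(y)/w$, and it satisfies the conclusions of Theorem 2.3.*

The closed form on which the DAM algorithm is built is therefore valid for masked models, whatever values $g$ takes on partially masked sequences.

## 4 Related Works

**Entropy-regularized control.** Lemma 2.1 is well known. It combines the Gibbs variational principle (see Bierkens and Kappen, 2014, for its use in control) with the $h$-transform of Doob (1957). Wang et al. (2025) and Zhu et al. (2025) give the optimal CTMC rate in the setting of discrete diffusion. Nisonoff et al. (2024) obtain guided rates of the same form by Bayes' rule, and Wan et al. (2025) extend them to general density ratios.

**Discrete adjoints.** The closest work is So et al. (2026), to whom the statements of Lemma 2.2 and Theorem 2.3 are due. We know of no other proof of their theorem in the literature. Their appendix also contains the identity $\mathbb E^\star_{t,x}[e^{g(X_1)}]=e^{V_t(x)}$, which could be combined with their closed form to give unbiasedness. They derive that identity from Dynkin's formula and the equation for $\partial_tV$ in terms of $u^\star$, so the combination would still rest on those tools. Here it is the case $F=1/w$ of (5).

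Guo et al. (2026) write $h_t(y)/h_t(x)$ as an expectation under the optimal kernel by the same kind of change of measure that we use. Their estimators differ from (3): one requires a translation-invariant base kernel, and the other uses ratios of base transition probabilities. Feng et al. (2026) study an additive adjoint for combinatorial optimization.

**Adjoint differential equations.** The proof of Lemma 2.2 uses the classical fact that solutions of a linear ODE and of its adjoint have a constant inner product (Coddington and Levinson, 1955). For Markov chains, this is the duality between Kolmogorov's forward and backward equations.

## 5 Conclusion and Limitations

The discrete adjoint is unbiased because its only random factor is the reciprocal of the weight that defines the optimal law. The ingredients of this argument are classical, and our contribution is the shorter route through them. We do not address the convergence of DAM training or the finite-sample behavior of its importance-weighted estimator.

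## Appendix A: Proofs

### Lemma 2.1 (Optimal chain as a reweighting)

*Proof.* By (4), $e^{-\max g}\le h\le e^{-\min g}$. The Markov property gives $h_t(x)=\sum_y p^{\rm base}_{s|t}(y|x)h_s(y)$ for $t\le s$, so $h$ is continuous in $t<1$.

Define a path law $q$ by $dq/dp^{\rm base}=w/h_0(X_0)$. This density has conditional mean $1$ given $X_0$, so $q$ has the prescribed initial distribution. Its logarithm is bounded, so

$$
\mathbb E_{p^u}[g(X_1)]+D_{\rm KL}(p^u\|p^{\rm base})=D_{\rm KL}(p^u\|q)-\mathbb E[\log h_0(X_0)].
$$

The last term does not depend on $u$. By Gibbs' inequality, $D_{\rm KL}(p^u\|q)\ge0$, with equality exactly when $p^u=q$. Thus $q$ is the unique optimum, provided it is a CTMC.

Let $\mathcal F_t$ be the history up to time $t$. In Bayes' rule the factor $h_0(X_0)$ cancels, and the Markov property of the base chain gives

$$
\mathbb E_q[F\mid\mathcal F_t]
=\frac{\mathbb E_{p^{\rm base}}[wF\mid\mathcal F_t]}{\mathbb E_{p^{\rm base}}[w\mid\mathcal F_t]}
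=\frac{\mathbb E_{t,X_t}[wF]}{h_t(X_t)}.
$$

Hence $q$ is Markov and satisfies (5). For the problem restarted at $(t,x)$, the same argument gives the density $w/h_t(x)$, so (5) holds at every pair.

Taking $F=\mathbf 1\{X_s=y\}$ gives the continuous kernel

$$
q_{s|t}(y|x)=p^{\rm base}_{s|t}(y|x)\,\frac{h_s(y)}{h_t(x)}.
$$

For $y\ne x$, divide by $s-t$ and let $s\downarrow t$. The limit is $u^{\rm base}_t(y,x)h_t(y)/h_t(x)$, which is locally bounded on $[0,1)$. The diagonal limit in (2) then exists because probabilities sum to one. Finally, $q$ inherits path regularity from $p^{\rm base}$. So $q$ is a CTMC with the stated rate. ∎

### Lemma 2.2 (Adjoint as an inverse weight)

*Proof.* At $t=1$ the claim is the terminal condition. Fix a path, a time $t<1$ and a state $y$. Let $U_s$ be the matrix with $(z,z')$ entry $u^{\rm base}_s(z,z')$, and consider the vectors $\tilde a_s=\tilde a_s(\cdot\,;\mathbf X)$ and $\mu_s=p^{\rm base}_{s|t}(\cdot|y)$.

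By (2) and the Markov property, the continuous function $\mu_s$ has right derivative $U_s\mu_s$. This derivative is locally bounded, so $\mu$ is locally Lipschitz on $[t,1)$. By (3), $\tilde a$ is locally absolutely continuous, with derivative $-U_s^\top\tilde a_s$ almost everywhere. Therefore, almost everywhere,

$$
\frac{d}{ds}\langle\tilde a_s,\mu_s\rangle=-\langle U_s^\top\tilde a_s,\mu_s\rangle+\langle\tilde a_s,U_s\mu_s\rangle=0.
$$

Since $\mu_t=\delta_y$, it follows that

$$
\tilde a_t(y;\mathbf X)=\sum_z p^{\rm base}_{s|t}(z|y)\,\tilde a_s(z;\mathbf X)\qquad(t\le s<1).\tag{9}
$$

Let $s\uparrow1$. Then $\tilde a_s\to\tilde a_1$ by (3), and $\mu_s\to\mu_1$ because there is no jump at time $1$. So

$$
\tilde a_t(y;\mathbf X)=\sum_z p^{\rm base}_{1|t}(z|y)\,e^{-g(z)+g(X_1)}=\frac{h_t(y)}{w}.\qquad∎
$$

### Theorem 2.3 (Discrete adjoint)

*Proof.* By (6), $\tilde a_t(y;\mathbf X)=h_t(y)/w$ is a positive, bounded function of $X_1$. By (5),

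$$
\mathbb E^\star_{t,x}\big[\tilde a_t(y;\mathbf X)\big]
=\frac{\mathbb E_{t,x}\big[w\,\tilde a_t(y;\mathbf X)\big]}{h_t(x)}
=\frac{h_t(y)}{h_t(x)}
=e^{-V_t(y)+V_t(x)}.
$$

Multiplying by $u^{\rm base}_t(y,x)$ gives $u^\star_t(y,x)$, by Lemma 2.1. ∎

### Proposition 3.1 (Terminal condition for unbounded rates)

*Proof.* *Uniqueness.* The derivation of (9) uses only the differential equation, so it applies to any bounded solution of (8). Let $s\uparrow1$ in (9). A non-terminal state $z$ contributes nothing, because $p^{\rm base}_{s|t}(z|y)\to0$ and $\tilde a$ is bounded. The terminal states contribute $h_t(y)/w$.

*Existence.* Fix $s<1$ and solve the linear ODE in (8) backward on $[0,s]$ from the value $h_s/w$. This is possible because the coefficients are bounded there and are measurable by (2). By (9), the solution at $(t,y)$ is

$$
\sum_z p^{\rm base}_{s|t}(z|y)\,h_s(z)/w=h_t(y)/w.
$$

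Since $s$ is arbitrary, the bounded function $h/w$ solves the ODE on $[0,1)$.

Now let $y$ be terminal, and choose $t<1$ and $x$ with $p^{\rm base}_{1|t}(y|x)>0$. Almost surely $X_s=X_1$ for all $s$ close enough to $1$. Hence, as $s\uparrow1$,

$$
p^{\rm base}_{1|s}(y|y)=\frac{p^{\rm base}(X_s=y,\ X_1=y\mid X_t=x)}{p^{\rm base}(X_s=y\mid X_t=x)}\longrightarrow1.
$$

Thus $h_s(y)\to e^{-g(y)}$, which is the terminal condition in (8).

The proof of Theorem 2.3 uses the adjoint only through (6), so it applies to this solution unchanged. ∎
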